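# Bayesian Optimization of Risk-Averse Robustness Measures: The Optimal Regret Squares the Information Gain Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for Bayesian optimization of general robustness measures have order $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain over the design and environmental variables. We determine the optimal order for the class of all concave, monotone, translation-equivariant measures, which contains every distributionally robust expectation. Suppose that the prior is Matérn, with smoothness $\nu$ in a $d$-dimensional environmental variable and smoothness above two in the design variable, and that the environment can be selected during optimization. Put $\theta=d/(2\nu+d)$, so that the information gain of the environment alone is about $T^\theta$. We prove that the optimal expected regret is $T^{(1+\theta^2)/2}$ up to logarithmic factors, in every design dimension. The upper bound is attained by successively eliminating adversarial distributions. The lower bound holds for a single ambiguity set at all large horizons. Without concavity, or without control of the environment, the regret exponent can be at least $(1+\theta)/2$.

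## 1. Introduction

This study asks how many evaluations are needed to optimize a robustness measure of a black-box function. Let $f(x,w)$ depend on a design variable $x\in\mathcal X$ and an environmental variable $w\in\Omega$. A robustness measure $\rho$ turns the function $f(x,\cdot)$ into one number, and the task is to maximize
$$F(x)=\rho(f(x,\cdot)).$$
Examples are the expectation, the worst case, the conditional value-at-risk (CVaR), and the smallest expectation over an ambiguity set of distributions.

Bayesian optimization (BO) places a Gaussian process (GP) prior on $f$. Inatsu (2025) showed that a randomized upper confidence bound method, RRGP-UCB, has expected regret $\tilde O(\sqrt{T\gamma_T})$ for a broad class of measures. Here $\gamma_T$ is the maximum information gain on $\mathcal X\times\Omega$, and tildes hide logarithmic factors. For Matérn kernels, $\gamma_T$ grows polynomially. Without an environmental variable, this polynomial factor is known to be unnecessary under smooth Matérn priors (Iwazaki, 2025; Zheng, 2026).

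One might therefore expect the optimal regret for robustness measures to be either $\sqrt{T\gamma_T}$ or $\sqrt T$. For risk-averse measures we show that it is neither. If $\gamma^\Omega_T$ denotes the information gain on $\Omega$ at one fixed design, the optimal order is, up to logarithmic factors,
$$\sqrt{T\,\gamma^\Omega_{\gamma^\Omega_T}}.$$

### 1.1. Related Work

Regret bounds are available for the worst case (Bogunovic et al., 2018), CVaR (Nguyen et al., 2021; Margraf et al., 2026), and several families of ambiguity sets (Kirschner et al., 2020; Nguyen et al., 2020; Husain et al., 2023; Micheli et al., 2025). Inatsu et al. (2024) and Inatsu (2025) treat general measures, and the latter is the closest work to ours. These analyses follow Srinivas et al. (2010), and none gives an order below $\sqrt{T\gamma_T}$. The lower bounds of Bogunovic et al. (2018) and Cai and Scarlett (2021), nearly matched by Ma et al. (2026), concern the worst function in a ball of a reproducing kernel Hilbert space (RKHS). They do not apply to regret averaged over a GP prior.

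For standard BO under a GP prior, Scarlett (2018), Iwazaki (2025) and Zheng (2026) obtain regret $\tilde O(\sqrt T)$ by showing that the near-optimal region is small. We treat the design variable in the same spirit. In particular, Zheng (2026) bounds the expected number of near-optimal cubes, as we do for $F$. The new difficulty lies in the environment, where the adversary chooses from an arbitrary set of distributions.

Several tools are borrowed. Deriving concentration of a gradient from concentration of a convex function is the idea behind Griffiths' lemma in statistical mechanics. Our design search is an elementary case of approximately convex minimization (Belloni et al., 2015). The hard ambiguity set is a random energy model (Derrida, 1981), written in the Poisson form used by Maddison et al. (2014) and Li and El Gamal (2018). Bump functions are standard in lower bounds for BO (Scarlett et al., 2017).

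### 1.2. Contribution

Let $d_1$ and $d$ be the dimensions of $\mathcal X$ and $\Omega$, and let $\theta=d/(2\nu+d)$. Table 1 compares the exponents.

- We give an algorithm with expected regret $\tilde O(T^{(1+\theta^2)/2})$ for every risk-averse measure. The constants do not depend on the measure, and the exponent does not depend on $d_1$.
- We construct one distributionally robust expectation for which every algorithm has regret $\tilde\Omega(T^{(1+\theta^2)/2})$.
- We show that the improvement from $\theta$ to $\theta^2$ needs both concavity and control of the environment.

**Table 1.** Exponent of $T$ in the expected regret for an isotropic Matérn prior with $\nu>2$. Lower bounds are for the hardest measure in the class. The last column takes $\nu=5/2$ and $d_1=d=2$.

| Measures | Environment | Result | Exponent | Example |
|---|---|---|---|---|
| General | Selected | Upper bound (Inatsu, 2025) | $\frac12\big(1+\frac{d_1+d}{2\nu+d_1+d}\big)$ | 0.722 |
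| General | Selected | Lower bound (Theorem 4.4) | $\frac12(1+\theta)$ | 0.643 |
| Risk-averse | Random | Lower bound (Theorem 4.4) | $\frac12(1+\theta)$ | 0.643 |
| **Risk-averse** | **Selected** | **Optimal (Theorems 4.2, 4.3)** | $\frac12(1+\theta^2)$ | **0.541** |

## 2. Preliminary

**Problem Setup.** Let $\mathcal X=[0,1]^{d_1}$ and $\Omega=[0,1]^d$ with $d_1,d\ge1$, and write $f_x=f(x,\cdot)$. At time $t$, an algorithm uses its past observations to report a solution $\hat x_t$ and to select $(x_t,w_t)$. It then observes $y_t=f(x_t,w_t)+\varepsilon_t$. This is the *simulator setting*. In the *uncontrollable setting*, the $w_t$ are instead independent random draws, which the algorithm observes. As in Inatsu (2025), the regrets are
$$r_t=F^*-F(\hat x_t),\qquad R_T=\sum_{t=1}^Tr_t,\qquad F^*=\max_xF(x).$$
Our algorithm has $\hat x_t=x_t$, while our lower bounds allow any $\hat x_t$. Hence all results also hold for regret measured at the evaluated designs.

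We call $\rho:C(\Omega)\to\mathbb R$ *monetary* if it is monotone and $\rho(g+a)=\rho(g)+a$ for constants $a$. Such a measure is 1-Lipschitz in the supremum norm, so it is covered by Inatsu (2025). We call $\rho$ *risk-averse* if it is monetary and concave. Up to sign, these are the convex risk measures of Föllmer and Schied (2002).

Write $Qg=\int g\,dQ$. A risk-averse measure has a supergradient at every $g$, and each supergradient is a probability measure. Therefore
$$\rho(g)=\min_{Q\in\mathcal A}\{Qg+\operatorname{pen}(Q)\}\tag{2.1}$$
for a set $\mathcal A$ of probability measures and a real-valued penalty. Such a representation is known to the algorithm. With zero penalty, $\rho$ is the *distributionally robust expectation* with ambiguity set $\mathcal A$. This includes the expectation, the worst case and CVaR.

**Regularity Assumption.** We assume that $f\sim\mathcal{GP}(0,k)$ and that the noises are independent $N(0,\sigma^2)$ variables, independent of $f$, with $\sigma>0$. Let $k_\nu$ be a Matérn kernel of smoothness $\nu$. The known kernel $k$ is one of the following:

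- **(K1)** $k=k_\nu$ on $\mathbb R^{d_1+d}$, with $\nu>2$;
- **(K2)** $k((x,w),(x',w'))=k_{\nu_1}(x,x')\,k_\nu(w,w')$, with $\nu_1>2$ and any $\nu>0$.

In both cases $f_x\sim\mathcal{GP}(0,k_\nu)$ for each fixed $x$.

**Gaussian Process.** We use the following standard facts (Bogachev, 1998; Adler and Taylor, 2007; Kanagawa et al., 2018).

**(G1)** The RKHS of $k_\nu$ on $\mathbb R^q$ is the Sobolev space $H^{\nu+q/2}$, with an equivalent norm. Restriction to a subset does not increase RKHS norms. Product kernels give tensor product spaces.

**(G2)** The functions $f$, $\nabla_xf$ and $\nabla_x^2f$ are almost surely continuous, and their supremum norms have Gaussian tails.

**(G3)** Let $g$ be a centered GP with RKHS $\mathcal H$. The Cameron–Martin formula gives variables $\tilde u\sim N(0,\|u\|_{\mathcal H}^2)$, linear in $u\in\mathcal H$, such that
$$\mathbb P(g\in E,\ \tilde u\ge-a)\le e^{a+\|u\|_{\mathcal H}^2/2}\,\mathbb P(g+u\in E).$$
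If $g$ takes values in a separable Banach space, every ball centered in $\mathcal H$ has positive probability.

**(G4)** Let $Y$ be the almost surely finite infimum of a separable Gaussian family with arbitrary means and variances at most $s^2$. Then $\mathbb P(|Y-\mathbb EY|>a)\le2e^{-a^2/(2s^2)}$.

**(G5)** The posterior $\mathbb P_D$ given a dataset $D$ is Gaussian and is the same whether or not the inputs were selected adaptively. Its covariance depends only on the inputs. The RKHS of this covariance has squared norm $\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_tu(x_t,w_t)^2$.

**Notations.** Put
$$\theta=\frac d{2\nu+d},\qquad p=\frac2{1-\theta^2},\qquad m=\lceil\nu+d/2\rceil,\qquad L=\lceil\log^2T\rceil.$$
Constants $c,C>0$ depend only on $k,d_1,d,\sigma$ and may change between lines. We take $T$ sufficiently large. We write $a\lesssim b$ if $a\le CL^Cb$. An event is *negligible* if its probability is at most $T^Ce^{-cL}$. A union of polynomially many such events is again negligible.

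## 3. Proposed Method

Section 3.1 constructs shrinking credible intervals for $F(x)$ at one design. Section 3.2 uses them to search over designs.

### 3.1. Credible Intervals by Distribution Elimination

Fix $x$, put $g=f_x$, and let $Q^*$ attain the minimum in (2.1). Evaluations are useful where $Q^*$ has mass, but $Q^*$ is unknown. For every function $u$,
$$Q^*u\le\rho(g)-\rho(g-u).$$
Estimates of the right-hand side for bump functions $u$ therefore bound the local masses of $Q^*$. These bounds give a better allocation of evaluations, which in turn gives better estimates.

Let $J=\lceil(2/\nu)\log_2T\rceil$. For $0\le j\le J$, let $\mathcal V_j$ be the partition of $\Omega$ into dyadic cells of side $h_j=2^{-j}$. The *nodes* of a cell are the centers of its $m^d$ congruent subcubes. For $v\in\mathcal V_j$, let $\phi_v$ be a rescaled copy of a fixed smooth function, with $1_v\le\phi_v\le1$, supported in the open concentric cube of side $3h_j$. Define
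$$a_j=h_j^\nu/\sqrt L,\qquad u_v=a_j\phi_v.$$
Then $\sum_{v\in\mathcal V_j}\phi_v\le3^d$. By (G1) and scaling, $\|u_v\|_{\mathcal H}\le C/\sqrt L$ in the RKHS of $g$.

**Algorithm 1** (distribution elimination at $x$). Set $\mathcal A_0=\mathcal A$. In stage $\ell=0,1,\dots$, put $\epsilon_\ell=2^{-\ell}$ and $s_\ell=\epsilon_\ell/L$.

1. For every cell, compute $b_v=\sup_{Q\in\mathcal A_\ell}Q(v)$. Call $v\in\mathcal V_j$ *active* if $b_vh_j^{2\nu}>s_\ell^2$.
2. For every active $v$, make $N_v=\lceil b_v/s_\ell^2\rceil$ new evaluations at each node of $v$ and of its parent, if any.
3. Let $\rho_\ell$ be the infimum in (2.1) taken over $\mathcal A_\ell$. Let $\mathbb E_\ell$ be the posterior expectation based only on the data of this run. Compute $\hat F_\ell=\mathbb E_\ell[\rho_\ell(g)]$ and $\hat F_{\ell,v}=\mathbb E_\ell[\rho_\ell(g-u_v)]$. Report the interval $\hat F_\ell\pm\epsilon_\ell$.
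4. Set $\mathcal A_{\ell+1}=\{Q\in\mathcal A_\ell:\ Qu_v\le\hat F_\ell-\hat F_{\ell,v}+2\epsilon_\ell\text{ for all }v\}$. If this set is empty, keep $\mathcal A_\ell$.

### 3.2. Selection of the Design Variable

We maintain an upper bound $U_i$ on $F^*$. On a cube $B\subset\mathcal X$ with center $c_B$, consider
$$G_B(x)=U_i-F(x)+\tfrac L2|x-c_B|^2,$$
which is positive and convex with high probability. Put $\kappa=L^{-d_1}$. A *call* at $x$ starts a fresh run of Algorithm 1. After stage $\ell$, it forms $\hat G$ by substituting $\hat F_\ell$ for $F(x)$ in $G_B(x)$. It returns $\hat G$ as soon as $\epsilon_\ell\le\kappa\hat G$.

We minimize $G_B$ by nested ternary search. On an interval, compare the values at the two trisection points and discard the outer third next to the larger one. Do this $n_0=\lceil5\log T\rceil$ times, and return the value at the midpoint of what remains. On a cube, apply this procedure to the first coordinate, and obtain each required value by the same search over the other coordinates. The search makes $(2n_0+1)^{d_1}$ calls. It returns the output $\hat G_B$ of a call at some point $x_B$.

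**Algorithm 2.** Set $e_i=L^24^{-i}$, $U_0=\rho(0)+2e_0$ and $\mathcal B_0=\{\mathcal X\}$. For each phase $i=0,1,\dots$ with $e_i\ge T^{-1/2}$:

1. Compute $\hat G_B$ for every $B\in\mathcal B_i$.
2. Set $U_{i+1}=U_i-\min_B\hat G_B+e_i/2$.
3. Let $\mathcal B_{i+1}$ consist of the dyadic children of the cubes with $\hat G_B\le4e_i$.

Afterwards, keep evaluating the design $x_B$ with the smallest $\hat G_B$ in the last phase, with any $w_t$. Always report $\hat x_t=x_t$, and stop after $T$ evaluations.

## 4. Theoretical Analysis

The regularity assumption is in force throughout. Proofs are in Appendices A and B. The first theorem bounds the cost of a credible interval.

**Theorem 4.1.** Let $\rho$ be risk-averse and fix $x$. Outside a negligible event, Algorithm 1 satisfies the following for all $\ell\le\log_2T$: we have $|\hat F_\ell-F(x)|\le\epsilon_\ell$, and stages $0,\dots,\ell$ use $\lesssim\epsilon_\ell^{-p}$ evaluations.

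For comparison, learning $f_x$ uniformly to accuracy $\epsilon$ takes about $\epsilon^{-2/(1-\theta)}$ evaluations, whereas $p=2/(1-\theta^2)$.

**Theorem 4.2.** For every risk-averse $\rho$, Algorithm 2 satisfies
$$\mathbb E[R_T]\le C\,T^{(1+\theta^2)/2}(\log T)^C,$$
where $C$ does not depend on $\rho$.

Restarting with doubling horizons removes the need to know $T$. The next theorem shows that the exponent cannot be improved.

**Theorem 4.3.** There are a distributionally robust expectation $\rho$ and a time $t_0$ such that every algorithm in the simulator setting satisfies
$$\mathbb P\Big(r_t\ge t^{-(1-\theta^2)/2}(\log t)^{-C}\Big)\ge c\qquad\text{for all }t\ge t_0.$$

Summing over $t$ gives the main conclusion.

**Corollary 4.1.** In the simulator setting,
$$\sup_{\rho\text{ risk-averse}}\ \inf_{\text{algorithms}}\mathbb E[R_T]=\tilde\Theta\big(T^{(1+\theta^2)/2}\big).$$

The square has an intuitive explanation. With $n$ evaluations, one can resolve $f_x$ on about $n^\theta$ cells. In the hardest ambiguity set, the minimizing distribution occupies a fraction $n^{-\theta^2}$ of these cells and cannot be located. Only that fraction of the evaluations is then useful. The mass of a more concentrated distribution can be located by Algorithm 1.

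The same algorithm adapts to easier measures.

**Corollary 4.2.** Algorithm 2 has $\mathbb E[R_T]=\tilde O(\sqrt T)$ in each of the following cases:

- $\mathcal A$ consists of point masses, as for the worst-case measure;
- all members of $\mathcal A$ are bounded above by one finite measure, as for the expectation and CVaR.

In the second case, the constant depends on the total mass of that measure.

### 4.1. Other Settings

Neither concavity nor control of the environment can be dropped from Theorem 4.2.

**Theorem 4.4.** In each case below, there is a time $t_0$ such that every algorithm satisfies $\mathbb P\big(r_t\ge t^{-(1-\theta)/2}(\log t)^{-C}\big)\ge c$ for all $t\ge t_0$. Consequently, $\mathbb E[R_T]=\tilde\Omega(T^{(1+\theta)/2})$.

1. The simulator setting, with a suitable monetary measure $\rho$.
2. The uncontrollable setting with uniform $w_t$, where $\rho$ is the worst case over two suitable points of $\Omega$.

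## 5. Conclusion

The optimal regret exponent for risk-averse measures in the simulator setting is $(1+\theta^2)/2$. Thus $\sqrt{T\gamma_T}$ can be improved by a polynomial factor for every ambiguity set, but the $\sqrt T$ rate of standard BO is not always attainable.

The results count evaluations only. Algorithm 1 assumes exact posterior expectations and optimization over subsets of $\mathcal A$. Its logarithmic factors grow with the dimensions, and we have not tested it numerically. The hard ambiguity set is random, so particular sets such as Wasserstein balls may be easier. The optimal regret under isotropic kernels with $\nu\le2$ is not settled here.

## Appendix A. Proofs of the Upper Bounds

### A.1. Two Lemmas

Let $g\sim\mathcal{GP}(0,k_\nu)$ on $\Omega$. For a signed measure, $\|\mu\|$ denotes total variation.

**Lemma A.1.** Let the signed measures $\mu_i$ be supported on cubes of side $h\le1$ with disjoint interiors. Suppose that each annihilates all polynomials of degree less than $m$. Then $\operatorname{Var}(\sum_i\mu_ig)\le Ch^{2\nu}\sum_i\|\mu_i\|^2$.

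*Proof.* The standard deviation is the supremum of $\sum_i\mu_iu$ over the unit ball of the RKHS on $\mathbb R^d$. Let $|u|_i$ be the Sobolev seminorm of order $\nu+d/2$ on the $i$th cube. By Sobolev embedding, the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders) and scaling, $u$ is uniformly within $Ch^\nu|u|_i$ of a polynomial of degree less than $m$ on that cube. Hence $|\mu_iu|\le Ch^\nu\|\mu_i\||u|_i$. Since $\sum_i|u|_i^2\le C$ by (G1), the Cauchy–Schwarz inequality finishes the proof. ∎

Define the *sensitivity* of a cell $v\in\mathcal V_j$ by
$$\pi_v(g)=\frac{\rho(g)-\rho(g-u_v)}{a_j}\ge0.$$
The next lemma says that the sensitivities are almost as sparse as the masses of a single probability measure.

**Lemma A.2.** Let $\rho$ be risk-averse, and fix $j\le J$ and $q\in(0,1]$. Outside a negligible event, at most $CL^2/q$ cells $v\in\mathcal V_j$ have $\pi_v(g)\ge q$.

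*Proof.* Let $I(g)$ be the set of these cells. For $S\subset\mathcal V_j$, put $u_S=\sum_{v\in S}u_v$. Call $S$ *admissible for* a function $g'$ if $S\subset I(g'+u_S)$. We claim that, for every $g'$, at most $l!\,(3^d/q)^l$ sets of size $l$ are admissible.

The claim is trivial for $l=0$. For $l\ge1$, fix a minimizer $Q$ in (2.1) at $g'$. Let $S$ be admissible with $|S|=l$, and put $g''=g'+u_S$. For any $v_0\in S$, (2.1) and monotonicity give
$$Qu_S\ge\rho(g'')-\rho(g')\ge\rho(g'')-\rho(g''-u_{v_0})\ge a_jq.$$
So some $v\in S$ has $Q\phi_v\ge q/l$. At most $3^dl/q$ cells have this property, and they do not depend on $S$. Moreover, $S\setminus\{v\}$ is admissible for $g'+u_v$. The claim follows by induction.

Let $E_0$ be the event that $\tilde u_v\ge-1$ for all $v\in\mathcal V_j$. Its complement is negligible. If $|S|=L$, then $\|u_S\|_{\mathcal H}^2\le CL$, and $\tilde u_S\ge-L$ on $E_0$. By (G3) and the claim,
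$$\mathbb E\Big[1_{E_0}\tbinom{|I(g)|}{L}\Big]=\sum_{|S|=L}\mathbb P\big(E_0,\ S\subset I(g)\big)\le e^{CL}\sum_{|S|=L}\mathbb P\big(S\subset I(g+u_S)\big)\le(C'L/q)^L.$$
Since $\binom NL\ge(N/L)^L$ for $N\ge L$, Markov's inequality gives $\mathbb P(E_0,\ |I(g)|\ge eC'L^2/q)\le e^{-L}$. ∎

### A.2. Proof of Theorem 4.1

**Step 1: posterior variance.** We show that, after the evaluations of stage $\ell$,
$$\sup_{Q\in\mathcal A_\ell}\operatorname{Var}_\ell(Qg)\le C\epsilon_\ell^2/L.\tag{A.1}$$
By (G5), we may regard $Q$, the numbers $b_v$ and the inputs as fixed. It then suffices to exhibit an estimator of $Qg$ with this mean squared error under the prior.

Let $I_vg$ be the tensor polynomial interpolant of $g$ at the nodes of $v$. Let $v^-$ be the parent of $v$, with $I_{v^-}=0$ for the root. Define
$$\mu_vg=\int_v(I_vg-I_{v^-}g)\,dQ,\qquad\mu'_vg=\int_v(g-I_vg)\,dQ.$$
Then
$$Qg=\sum_{j=0}^J\sum_{v\in\mathcal V_j}\mu_vg+\sum_{v\in\mathcal V_J}\mu'_vg.$$
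These signed measures have total variation at most $CQ(v)$. All except $\mu_\Omega$ annihilate polynomials of degree less than $m$. The measure $\mu_v$ is supported on the nodes of $v$ and $v^-$.

For active $v$, estimate $\mu_vg$ from the sample means of the evaluations made for $v$. Estimate all other terms by zero. The root is always active. The noise contributes a variance of at most
$$C\sum_{v\text{ active}}\frac{Q(v)^2}{N_v}\le Cs_\ell^2\sum_vQ(v)=C(J+1)s_\ell^2.$$
Apply Lemma A.1 after grouping cells by their parents. The inactive cells of level $j$ contribute a variance of at most
$$C\sum_{v\in\mathcal V_j\text{ inactive}}Q(v)\,b_vh_j^{2\nu}\le Cs_\ell^2.$$
The terms $\mu'_v$ contribute at most $Ch_J^{2\nu}\le Cs_\ell^2$. Adding standard deviations gives $C(J+2)s_\ell\le C\epsilon_\ell/\sqrt L$, which proves (A.1).

**Step 2: validity.** By (A.1) and (G4) under the posterior, outside a negligible event,
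$$|\hat F_\ell-\rho_\ell(g)|\le\epsilon_\ell,\qquad|\hat F_{\ell,v}-\rho_\ell(g-u_v)|\le\epsilon_\ell$$
for all $v$ and all $\ell\le\log_2T$. We also assume the conclusion of Lemma A.2 for all $j$ and all dyadic $q\in[T^{-4},1]$.

Let $Q^*$ attain (2.1) at $g$. If $Q^*\in\mathcal A_\ell$, then $\rho_\ell(g)=\rho(g)$ and
$$Q^*u_v\le\rho_\ell(g)-\rho_\ell(g-u_v)\le\hat F_\ell-\hat F_{\ell,v}+2\epsilon_\ell.$$
Thus $Q^*\in\mathcal A_{\ell+1}$. By induction, $|\hat F_\ell-F(x)|\le\epsilon_\ell$ in every stage.

Since $\rho_\ell\ge\rho$, every $Q\in\mathcal A_{\ell+1}$ satisfies $Qu_v\le a_j\pi_v(g)+4\epsilon_\ell$. Hence, in stage $\ell\ge1$,
$$b_v\le\pi_v(g)+8\epsilon_\ell\sqrt L\,h_j^{-\nu}\qquad(v\in\mathcal V_j).\tag{A.2}$$
This inequality is trivial in stage $0$.

**Step 3: number of evaluations.** Fix a stage, write $\epsilon=\epsilon_\ell$ and $s=s_\ell$, and put $\alpha=d/(2\nu)$. Active cells have $b_v>s^2$, so the stage uses at most $Cs^{-2}\sum_{v\text{ active}}b_v$ evaluations.

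For dyadic $q$, let $n_{j,q}$ count the active cells of level $j$ with $q\le b_v<2q$. If $n_{j,q}>0$, then $2qh_j^{2\nu}>s^2$. So only $O(L)$ pairs $(j,q)$ occur, and each satisfies $h_j^{-d}\lesssim(q/\epsilon^2)^\alpha$. Counting all cells of level $j$ gives
$$q\,n_{j,q}\lesssim q^{1+\alpha}\epsilon^{-2\alpha}.\tag{A.3}$$

We also claim that
$$q\,n_{j,q}\lesssim q^{-\alpha}.\tag{A.4}$$
Put $H=(16\epsilon\sqrt L/q)^{1/\nu}$, so that $(H/h_j)^d\lesssim q^{-\alpha}$. If $H>1$, then $q\,n_{j,q}\le h_j^{-d}\le(H/h_j)^d$, as required.

Otherwise, let $i\le j$ be the largest level with $h_i\ge H$. The level-$i$ ancestor $v'$ of a counted cell has $b_{v'}\ge q$. Hence $\pi_{v'}(g)\ge q/2$ by (A.2). By Lemma A.2, there are $\lesssim1/q$ such ancestors. Each has at most $\max\{1,(2H/h_j)^d\}\lesssim q^{-\alpha}$ descendants of level $j$. This proves (A.4).

Take the geometric mean of (A.3) and (A.4) with weights $\alpha/(1+2\alpha)$ and $(1+\alpha)/(1+2\alpha)$. The powers of $q$ cancel, leaving
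$$q\,n_{j,q}\lesssim\epsilon^{-2\alpha^2/(1+2\alpha)}.$$
Since $\theta=\alpha/(1+\alpha)$, we have $2+2\alpha^2/(1+2\alpha)=p$. The stage therefore uses $\lesssim\epsilon^{-p}$ evaluations. Summing over stages completes the proof. ∎

### A.3. Proof of Theorem 4.2

**Step 1: a good event.** Calls in phase $i$ are made at points whose coordinates are multiples of $2^{-i-1}3^{-n_0}$. All calls therefore lie in a deterministic grid of size at most $T^C$.

For each grid point $x$ and each $l\le T$, draw in advance the noise sequence to be used if the $l$th call is made at $x$. The resulting run of Algorithm 1 depends only on $f_x$ and this sequence. Outside a negligible event, Theorem 4.1 holds for all these runs. By (G2), we may also assume that $|f|$, $|\nabla_xf|$ and $\|\nabla^2_xf\|$ are at most $L$ everywhere.

Since $R_T\le2T\|f\|_\infty$, the exceptional event contributes $O(1)$ to $\mathbb E[R_T]$ by the Cauchy–Schwarz inequality. On the good event, $F(x)-\frac L2|x-c_B|^2$ is a minimum of concave functions by (2.1). Thus $G_B$ is convex.

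Fix a maximizer $x^*$ of $F$. We prove by induction that
$$e_i\le U_i-F^*\le3e_i,\qquad x^*\in\textstyle\bigcup\mathcal B_i.\tag{A.5}$$
This holds for $i=0$. Assume it in phase $i$. Then $T^{-1/2}\le G_B\lesssim1$ and $F^*-F\le G_B$.

**Step 2: one call.** Write $G=G_B(x)$. The call stops no later than the first stage with $\epsilon_\ell\le\kappa G/2$, and this stage has $\ell\le\log_2T$. Its output satisfies $|\log(\hat G/G)|\le2\kappa$.

By Theorem 4.1, the number $n\le T$ of evaluations it makes satisfies $n\lesssim G^{-p}$, even if the horizon interrupts it. Its regret is therefore at most
$$nG\lesssim n^{1-1/p}\le T^{1-1/p}.\tag{A.6}$$

**Step 3: one search.** Consider a positive convex function $G$ of one variable whose logarithm is $CL\sqrt T$-Lipschitz. Suppose that its values are known within a factor $e^{\pm\eta}$, where $\kappa\le\eta\le1/10$.

Let $x',x''$ be the trisection points, and suppose that the third beyond $x''$ is discarded. Then $G(x')\le e^{2\eta}G(x'')$. By convexity, every discarded point has value at least
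$$(2-e^{2\eta})G(x'')\ge e^{-3\eta}G(x'').$$
Each step thus increases the minimum by a factor of at most $e^{3\eta}$. The final interval has length at most $T^{-2}$. Hence the output is within a factor $e^{\pm(3n_0+2)\eta}$ of the minimum.

Partial minimization preserves convexity and the Lipschitz bound. By induction over coordinates, the logarithmic error of $\hat G_B$ is at most $2\kappa(3n_0+2)^{d_1}=o(1)$. In particular, $\hat G_B/\min_BG_B\in[0.95,1.05]$.

**Step 4: one phase.** Put $\Delta_B=F^*-\max_BF$. The quadratic term in $G_B$ is at most $e_i/100$, so
$$0\le\min_BG_B-(U_i-F^*)-\Delta_B\le e_i/100.$$
Together with Step 3, this has three consequences:

- $\min_B\hat G_B$ is within $e_i/4$ of $U_i-F^*$;
- a cube containing $x^*$ is retained;
- every retained cube has $\Delta_B\le4e_i$.

The first two give (A.5) for $i+1$. The design chosen after the last phase $i$ has $F^*-F(x_B)\le G_B(x_B)\le4e_i\le16T^{-1/2}$.

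**Step 5: number of cubes.** For a dyadic cube $B$ of side $2^{-i}$, put $u_B(x,w)=|x-c_B|^2/\sqrt L$. By (G1), $\|u_B\|_{\mathcal H}\le C/\sqrt L$ in the RKHS of $f$. Replacing $f$ by $f+u_B$ replaces $F$ by $F+u_B$.

If $B$ contains a $4e_i$-optimal point of $F+u_B$, then every maximizer $x$ of $F$ satisfies
$$|x-c_B|^2\le4e_i\sqrt L+d_14^{-i}\le5L^{5/2}4^{-i}.$$
Let $E_B$ be the event that all maximizers of $F$ satisfy this bound. By (G3) with $a=1$,
$$\mathbb P(\Delta_B\le4e_i)\le C\,\mathbb P(E_B)+e^{-cL}.$$
For each $f$, only $\lesssim1$ of the events $E_B$ of a given level occur. So the expected number of cubes with $\Delta_B\le4e_i$ is $\lesssim1$.

There are $O(\log T)$ phases and $\lesssim1$ calls per cube. The expected number of calls on the good event is therefore $\lesssim1$. By (A.6), $\mathbb E[R_T]\lesssim T^{1-1/p}+\sqrt T$, and $1-1/p=(1+\theta^2)/2$. ∎

### A.4. Proof of Corollary 4.2

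For point masses, $b_v\in\{0,1\}$. Only $q=1$ occurs, and (A.4) gives $\sum_{v\text{ active}}b_v\lesssim1$. If $Q\le\bar Q$ for all $Q\in\mathcal A$, then $\sum_vb_v\le(J+1)\bar Q(\Omega)$. In both cases, Theorem 4.1 holds with $2$ in place of $p$, and the argument of Appendix A.3 applies unchanged. ∎

## Appendix B. Proofs of the Lower Bounds

Fix a large budget $n$. In this appendix, $L=\lceil\log^2n\rceil$, the notation of Section 2 refers to $n$ in place of $T$, and
$$h=n^{-1/(2\nu+d)},\qquad X_n=\{0,1/n,\dots,1\}^{d_1}.$$
Let $w_a,w_b,w_c\in\Omega$ have all coordinates equal to $3/8$, $1/2$ and $1$, respectively.

### B.1. Randomness Remaining in the Posterior

Let $\chi$ be a smooth radial function with $0\le\chi\le1$ and $\chi(0)=1$, supported in the open ball of radius $1/2$.

**Lemma B.1.** Let the points $w^{(j)}\in\Omega$, $j\in\mathcal J$, be at mutual distance at least $h$. Suppose that, for each $j$, at most $C_0nh^d$ observations of $D$ have $|w_t-w^{(j)}|<h/2$. Then, for every $x$, the law of $f_x$ under $\mathbb P_D$ is that of
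$$g_0+c\,h^\nu\sum_{j\in\mathcal J}Z_j\,\chi\big((\cdot-w^{(j)})/h\big).$$
Here the $Z_j$ are independent standard normal variables, independent of the GP $g_0$, and $c$ also depends on $C_0$.

*Proof.* Under (K2), put $u_j(x',w)=h^\nu\chi((w-w^{(j)})/h)$. Under (K1), multiply this by $\chi((x'-x)/h)$. Let $u=\sum_j\beta_ju_j$.

The supports are disjoint, so scaling bounds the Sobolev norms of $u$ of every integer order. Interpolation between these orders and (G1) give $\|u\|_{\mathcal H}^2\le C\sum_j\beta_j^2$. Also,
$$\sum_tu(x_t,w_t)^2\le C_0nh^{2\nu+d}\sum_j\beta_j^2=C_0\sum_j\beta_j^2.$$
By (G5), the map $\beta\mapsto u$ from $\ell^2$ to the posterior RKHS has bounded norm, and so does its adjoint. Hence the posterior covariance minus $c^2\sum_ju_j\otimes u_j$ is positive semidefinite, which gives the decomposition. ∎

Given $N\ge ch^{-d}$ points at mutual distance at least $h$ and any $D$ of size at most $n$, the hypothesis holds for a subset $\mathcal J$ containing at least half of the points.

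### B.2. Unpredictability of a Poisson Minimum

Let $(\mathcal Z,\mu)$ be a $\sigma$-finite measure space, and let $\mathcal G\subset C(\Omega)$ be measurable. For $g\in\mathcal G$, let $\lambda_g$ be a positive probability density on $\mathcal Z$, jointly measurable in $(g,z)$. Let $\Pi$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\bar\mu=\mu\otimes\mathrm{Leb}$, independent of $f$. Define
$$\xi(g)=\inf_{(z,\zeta)\in\Pi}\frac{\zeta}{\lambda_g(z)}.$$
For fixed $g$, this is a standard exponential variable.

We say that the densities have *small overlap* if the following holds. For every $x$ and every $D$ of size at most $n$, independent copies $g,g'$ of $f_x$ under $\mathbb P_D$ satisfy
$$\mathbb E\Big[1\{g,g'\in\mathcal G\}\int\min(\lambda_g,\lambda_{g'})\,d\mu\Big]\le e^{-L}.\tag{B.1}$$

**Lemma B.2.** Assume small overlap, and fix a measurable real function $\psi(f,x)$. With probability $1-O(1/n)$, uniformly in $\psi$, the realization of $\Pi$ has the following property. Every algorithm that knows $\Pi$, makes at most $n$ evaluations and returns $\hat x\in X_n$ satisfies
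$$\mathbb P\big(f_{\hat x}\in\mathcal G,\ |\log\xi(f_{\hat x})-\psi(f,\hat x)|\le L^{-2}\ \big|\ \Pi\big)\le5/L.$$

*Proof.* If $f_x\in\mathcal G$, define
$$A(f,x)=\{(z,\zeta):\zeta\le L\lambda_{f_x}(z)\},$$
$$S(f,x)=\big\{(z,\zeta)\in A(f,x):\ |\log(\zeta/\lambda_{f_x}(z))-\psi(f,x)|\le L^{-2}\big\}.$$
Then $\bar\mu(A)=L$ and $\bar\mu(S)\le2/L$. If $f_x\notin\mathcal G$, let both sets be empty.

**Step 1: a finite family of posteriors.** Consider datasets of size at most $n$ with all $|y_t|\le n$. Let $[D]$ be obtained by rounding every coordinate of $D$ toward zero to a multiple of $e^{-n^4}$. There are at most $e^{n^6}$ pairs $([D],x)$ with $x\in X_n$.

The density of $\mathbb P_D$ with respect to the prior is proportional to $\prod_t\exp(-(y_t-f(x_t,w_t))^2/(2\sigma^2))$. Its normalizing constant is at least $e^{-Cn^3}$ by Jensen's inequality. Each factor is at most one and is Lipschitz in the residual, and $k$ is Hölder continuous. So rounding changes the product by at most $Cne^{-cn^4}$ in $L^1$. Therefore $\mathbb P_D$ and $\mathbb P_{[D]}$ are within $e^{-n}$ in total variation.

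**Step 2: a good realization of $\Pi$.** Put $\beta=n^{-d_1-10}$. For a rounded dataset $D$, define the set of *likely* points
$$W_{D,x}=\{\omega:\ \mathbb P_D(\omega\in A(f,x))>\beta\}.$$
By (B.1), $\int\mathbb P_D(\omega\in A(f,x))^2\,d\bar\mu(\omega)\le Le^{-L}$. Hence $\bar\mu(W_{D,x})\le\beta^{-2}Le^{-L}$.

With probability $1-O(1/n)$, the following hold for all rounded $D$ and all $x\in X_n$:

1. $\Pi\cap W_{\emptyset,x}=\emptyset$.
2. $|\Pi\cap W_{D,x}|\le3n^6$.
3. $\sum_{\omega\in\Pi\setminus W_{D,x}}\mathbb P_D(\omega\in S(f,x))\le4/L+2n^6\beta$.
4. With probability at least $1-1/n$ over $f$, the set $\Pi\cap A(f,x')$ is finite and nonempty for every $x'\in X_n$ with $f_{x'}\in\mathcal G$.

Property 1 follows from the bound on $\bar\mu(W_{\emptyset,x})$. For $0\le u\le1$, the Poisson exponential formula gives $\mathbb E\exp(\sum_\Pi u)\le\exp(2\int u\,d\bar\mu)$. Hence
$$\mathbb P\Big(\sum_\Pi u>2\int u\,d\bar\mu+2n^6\Big)\le e^{-2n^6}.$$
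Apply this to the indicator of $W_{D,x}$, and to $\beta^{-1}\mathbb P_D(\omega\in S(f,x))$ restricted to its complement. A union bound gives Properties 2 and 3. The failure probability in Property 4, averaged over $\Pi$, is at most $|X_n|e^{-L}$, so Markov's inequality applies.

**Step 3: relevant points do not become likely.** Fix such a $\Pi$ and an algorithm. We may assume that it makes exactly $n$ evaluations, producing datasets $D_t$.

Call time $t$ *regular* if $|y_s|\le n$ for all $s\le t$ and $y_t$ is within $2\sqrt{\log n}$ predictive standard deviations of its predictive mean. All times are regular with probability $1-O(1/n)$. At a regular time, the predictive density of $y_t$ is at least $cn^{-2}$. Bayes' rule then gives $d\mathbb P_{D_t}/d\mathbb P_{D_{t-1}}\le Cn^2$.

At such a time, every $\omega\in W_{[D_t],x}\setminus W_{[D_{t-1}],x}$ therefore satisfies
$$\mathbb P_{D_t}(\omega\in A(f,x))\le Cn^2(\beta+e^{-n}).$$
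By Property 2, $\Pi$ has at most $3n^6$ such newly likely points. Sum over these points, over $t\le n$ and over $x\in X_n$. The probability that one of them belongs to the corresponding $A(f,x)$ is $O(n^{d_1+9}\beta)=O(1/n)$.

By Property 1, every point of $\Pi\cap W_{[D_n],x}$ was newly likely at some time. Thus, with probability $1-O(1/n)$, the set $\Pi\cap A(f,\hat x)$ avoids $W_{[D_n],\hat x}$.

Together with Property 4, this shows that, up to probability $O(1/n)$, the event in the lemma places the minimizing point of $\Pi$ in $S(f,\hat x)\setminus W_{[D_n],\hat x}$. Condition on the final history. By Property 3 and Step 1, this has probability at most $4/L+2n^6\beta+e^{-n}$. ∎

### B.3. Two Random Measures

We construct random monetary measures $\rho_n$ that depend only on the values of $g$ on $\Omega_0=[0,1/2]^d$ and satisfy $|\rho_n(0)|\le1$. With probability $1-O(1/n)$, they will have the form
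$$\rho_n(g)=\Lambda(g)+\tau(g)\log\xi(g),\qquad\tau(g)\ge\tau_n/2,\qquad\text{for all }g\in\mathcal G.\tag{B.2}$$
The functions $\Lambda$ and $\tau$ will be deterministic, and the densities will have small overlap.

**Construction 1: a distributionally robust expectation.** Put
$$K=\big\lfloor(n^\theta/L^4)^{1/(2\nu+d)}\big\rfloor,\qquad M=\big\lfloor(4mKh)^{-1}\big\rfloor^d,\qquad\tau_n=L(Kh)^\nu/M.$$
Then $K\to\infty$ and $Kh\to0$, both polynomially fast. Since $h^{-d}=n^\theta$ and $(\nu+d)/(2\nu+d)=(1+\theta)/2$,
$$MK^{-2\nu}\ge cL^4,\qquad\tau_n\gtrsim n^{-(1-\theta^2)/2}.\tag{B.3}$$

*Local distributions.* Place $M$ cubes of side $mKh$ with disjoint interiors in $[0,1/4]^d$, with lower corners $o_v\in h\mathbb Z^d$. Let $V$ be a sum of $m$ independent uniform vectors on $\{0,\dots,K-1\}^d$, so that its law is a discrete B-spline. For a residue $s\in\mathbb Z_K^d$, let $Q_{v,s}$ be the law of $o_v+hV$ given $V\equiv s\pmod K$.

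The residue of $V$ is independent of any $m-1$ of the summands. Expanding monomials shows that the moments of $Q_{v,s}$ of degree less than $m$ do not depend on $s$. The $Q_{v,s}$ have disjoint supports in $h\mathbb Z^d$, each of size at most $m^d$. Choose an atom $w^{(v,s)}$ of mass at least $m^{-d}$ in each.

Put $\Delta(g)=g(w_b)-g(w_a)$. Let $\mathcal G$ consist of the functions with $1\le\Delta(g)\le2$ and
$$|Q_{v,s}g-Q_{v,s'}g|\le L(Kh)^\nu\qquad\text{for all }v,s,s'.\tag{B.4}$$
By Lemma A.1, outside a negligible event, (B.4) holds for $g=f_x$ at every $x\in X_n$.

*The ambiguity set.* Let $\mu$ be the uniform distribution on $\mathcal Z=(\mathbb Z_K^d)^M$. For $z=(s_v)_v$ and $\zeta>0$, define
$$P_{z,\zeta}=\frac1{2M}\sum_vQ_{v,s_v}+\Big(\frac14-\frac{\tau_n\log\zeta}2\Big)\delta_{w_a}+\Big(\frac14+\frac{\tau_n\log\zeta}2\Big)\delta_{w_b}.$$
This is a probability measure when $|\tau_n\log\zeta|\le1/2$. Let $\rho_n(g)$ be the minimum of $P_{z,\zeta}g$ over the finitely many points of $\Pi$ satisfying this condition. If there are none, put $\rho_n(g)=g(w_a)$.

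For $g\in\mathcal G$, define
$$E_v^g(s)=\frac{Q_{v,s}g}{L(Kh)^\nu\Delta(g)},\qquad\lambda_g(z)\propto\exp\Big(-\sum_vE_v^g(s_v)\Big).$$
Each $E^g_v$ has oscillation at most one. For a suitable $\Lambda$,
$$P_{z,\zeta}g=\Lambda(g)+\tfrac12\tau_n\Delta(g)\log\big(\zeta/\lambda_g(z)\big).$$
With probability $1-O(1/n)$, the smallest second coordinate in $\Pi$ lies in $[1/n,n]$. Since $\log\lambda_g$ has oscillation at most $M$, the point attaining $\xi(g)$ then has $1/n\le\zeta\le ne^M$. As $\tau_n(M+\log n)\to0$, this point satisfies $|\tau_n\log\zeta|\le1/2$. This proves (B.2).

*Small overlap.* Let $g,g'\in\mathcal G$ and $Y_v=E_v^g-E_v^{g'}$. For $s$ uniform, put
$$\Psi_v(t)=\log\mathbb E_s\exp\big(-tE_v^g(s)-(1-t)E_v^{g'}(s)\big),\qquad0\le t\le1.$$
The second derivative is the variance of $Y_v$ under a tilted law whose density is at least $e^{-1}$. Hence $\Psi_v''\ge e^{-1}\operatorname{Var}_s(Y_v)$, and
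$$\int\min(\lambda_g,\lambda_{g'})\,d\mu\le\int\sqrt{\lambda_g\lambda_{g'}}\,d\mu=\prod_ve^{\Psi_v(1/2)-(\Psi_v(0)+\Psi_v(1))/2}\le\exp\Big(-\frac1{8e}\sum_v\operatorname{Var}_s(Y_v)\Big).\tag{B.5}$$

Now let $g,g'$ be posterior draws as in (B.1). Apply Lemma B.1 to $g$, with $\mathcal J$ indexing at least half of the $MK^d\ge ch^{-d}$ atoms $w^{(v,s)}$. Condition on $g'$ and $g_0$. The bumps vanish at $w_a$ and $w_b$, so $\Delta(g)$ is now fixed. We may assume that $\Delta(g)\in[1,2]$ and $g'\in\mathcal G$.

The coordinates of $Y=(Y_v(s))_{v,s}$ in $\mathcal J$ are then independent Gaussian variables with standard deviation at least $\eta=cK^{-\nu}/L$. Let $\mathcal W$ be the space of vectors supported on $\mathcal J$ whose sum over $s$ vanishes for each $v$. Its dimension is at least $MK^d/2-M\ge MK^d/4$.

The projection of $Y$ onto $\mathcal W$ has covariance at least $\eta^2I$. By Anderson's inequality and the chi-squared lower tail, its squared norm is at least $\eta^2MK^d/8$, except with probability $e^{-cMK^d}$. In that case, by (B.3),
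$$\sum_v\operatorname{Var}_s(Y_v)\ge K^{-d}|\operatorname{proj}_{\mathcal W}Y|^2\ge\eta^2M/8\ge cL^2.$$
With (B.5), this proves (B.1).

**Construction 2: a monetary measure.** Let $w^{(1)},\dots,w^{(N)}$ be the points of $h\mathbb Z^d\cap[0,1/4]^d$. Write $g_j=g(w^{(j)})$, and let a bar denote the average over $j$. Put $\mathcal G=C(\Omega)$ and
$$\tau_n=h^\nu/L^2=n^{-(1-\theta)/2}/L^2.$$
Let $\mathcal Z=\{z\in\mathbb R^N:\bar z=0\}$, and define
$$\lambda_g(z)=\exp\big(-\max_j(g_j-\bar g+z_j)/\tau_n\big).$$
Let $\mu$ be Lebesgue measure on $\mathcal Z$, scaled so that $\int\lambda_0\,d\mu=1$. By translation invariance, every $\lambda_g$ is a probability density. Set
$$\rho_n(g)=\inf_{(z,\zeta)\in\Pi}\Big\{\max_j(g_j+z_j)+\tau_n\log\zeta\Big\}=\bar g+\tau_n\log\xi(g).$$
With probability $1-O(1/n)$, we have $|\rho_n(0)|\le1$. Then $\rho_n$ is finite and monetary, and (B.2) holds. Otherwise, replace it by $g\mapsto g(w_a)$.

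*Small overlap.* For posterior draws $g,g'$, put $u_j=(g'_j-\bar g')-(g_j-\bar g)$. Apply Lemma B.1 to $g$, condition on $g_0$ and $g'$, and split $\mathcal J$ into disjoint pairs. For $\eta=ch^\nu$ with $c$ small, each pair $\{j,j'\}$ independently has $|u_j-u_{j'}|\ge2\eta$ with probability at least $1/2$.

So, except with probability $e^{-cN}$, there is a set $I$ of at least $N/40$ indices on which either all $u_j\ge\eta$ or all $u_j\le-\eta$. The overlap is symmetric in $g$ and $g'$, so assume the former.

Let $V_1,\dots,V_N$ be independent exponential variables of mean $N\tau_n$. Integrating out $\bar V$ shows that $Y=(\bar V-V_j)_j$ has density proportional to $e^{-\max_jY_j/\tau_n}$ on $\mathcal Z$. Thus $Y$ has the law of $(g_j-\bar g+z_j)_j$ under $\lambda_g$, and
$$\tau_n\log(\lambda_g/\lambda_{g'})=\max_j(Y_j+u_j)-\max_jY_j\ge\eta-\min_{j\in I}V_j.$$
Therefore
$$\int\min(\lambda_g,\lambda_{g'})\,d\mu\le e^{-\eta/(2\tau_n)}+\mathbb P\big(\min_{j\in I}V_j>\eta/2\big)\le2e^{-cL^2}.$$
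This proves (B.1).

### B.4. Proof of Theorems 4.3 and 4.4

**Step 1: a kink at the optimum.** Let $\partial_1$ denote the derivative in the first design coordinate $x^{(1)}$. Let $\mathcal E$ be the event that $|\nabla_xf|<11$ everywhere and that, for all $x\in\mathcal X$ and $w\in\Omega_0$:

- $\partial_1f(x,w)>1$ and $\partial_1f(x,w_c)<-1$;
- $f(x,w)-f(x,w_c)$ is less than $-1$ if $x^{(1)}=0$, and greater than $1$ if $x^{(1)}=1$;
- $1<f(x,w_b)-f(x,w_a)<2$.

Choose a smooth $\varphi_1$ with $|\varphi_1|\le1$, equal to $1$ on $\Omega_0$ and to $-1$ at $w_c$. Choose a smooth $\varphi_2$ with values in $[0,3/2]$, equal to $0$ at $w_a$ and to $3/2$ at $w_b$. The function $10(x^{(1)}-\frac12)\varphi_1(w)+\varphi_2(w)$ lies in the RKHS and satisfies these conditions. They are open in the norm $\|f\|_\infty+\|\nabla_xf\|_\infty$. By (G3), $\mathbb P(\mathcal E)>0$.

Let $\rho'$ be monetary, depend only on values on $\Omega_0$, and satisfy $|\rho'(0)|\le1$. Define
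$$\rho(g)=\min\{\rho'(g),\,g(w_c)\}.\tag{B.6}$$
On $\mathcal E$, consider any line in the first coordinate direction. Along it, $\rho'(f_x)$ has difference quotients in $[1,11]$ and $f(x,w_c)$ has difference quotients in $[-11,-1]$, and the two functions cross. Moving from $x$ to the crossing increases $F$ by at least the distance moved. Hence
$$F^*-F(x)\ge\tfrac1{22}\,|\rho'(f_x)-f(x,w_c)|.\tag{B.7}$$
Also, $F$ is 11-Lipschitz on $\mathcal E$.

**Step 2: one measure for all horizons.** Use Construction 1 for Theorem 4.3 and Construction 2 for case 1 of Theorem 4.4. Fix a large $i_0$. With independent Poisson processes, put
$$\rho'=\sum_{i\ge i_0}\alpha_i\,\rho_{2^i},\qquad\alpha_i\propto i^{-2},\qquad\sum_{i\ge i_0}\alpha_i=1,$$
and define $\rho$ by (B.6). Under Construction 1, $\rho$ is a distributionally robust expectation. Its ambiguity set consists of $\delta_{w_c}$ and the mixtures $\sum_i\alpha_iP_i$, where $P_i$ ranges over the ambiguity set of $\rho_{2^i}$.

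Fix $n=2^i$ and condition on all Poisson processes except the $i$th. By (B.2), whenever $f_x\in\mathcal G$,
$$\rho'(f_x)-f(x,w_c)=\alpha_i\,\tau(f_x)\big(\log\xi(f_x)-\psi(f,x)\big),$$
where $\psi$ does not depend on the $i$th process. This identity and the conclusion of Lemma B.2 hold with probability $1-O(2^{-i})$. By the Borel–Cantelli lemma, there is a realization of all the processes for which they hold for every large $i$. Fix it.

Given a large $t$, choose $n=2^i$ with $t\le n<2t$, and round $\hat x_t$ to $\hat x\in X_n$. On $\mathcal E$, we have $f_{\hat x}\in\mathcal G$ outside a negligible event. By Lemma B.2 and (B.7), with probability at least $\mathbb P(\mathcal E)-o(1)$,
$$r_t\ge\frac{\alpha_i\tau_n}{44L^2}-\frac{11\sqrt{d_1}}n\gtrsim\tau_n.$$
The two values of $\tau_n$ give Theorem 4.3 and case 1 of Theorem 4.4.

**Step 3: the uncontrollable setting.** Take $\rho'(g)=g(w_a)$ in (B.6), and put $n=t$. By Markov's inequality, for a large constant $C_0$, at most $C_0nh^d$ of the observed environments lie within $h/2$ of $w_a$, except with probability $\mathbb P(\mathcal E)/4$.

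Apply Lemma B.1 with the single point $w_a$. Given the history, $f(\hat x_t,w_a)-f(\hat x_t,w_c)$ is Gaussian with standard deviation at least $ch^\nu$. For a small $c'>0$, its absolute value exceeds $c'h^\nu$ except with probability $\mathbb P(\mathcal E)/4$. By (B.7), $r_t\ge c'h^\nu/22$ with probability at least $\mathbb P(\mathcal E)/2$. Since $h^\nu=t^{-(1-\theta)/2}$, this proves case 2 of Theorem 4.4. ∎
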